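# Causal States of Causal States: Reaching the Bottom of Occam's Pool Can Take Any Countable Ordinal Number of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crutchfield and Shalizi repaired thermodynamic depth by replacing a process's observed symbols with its causal states. The rate of depth production, or *dive*, then becomes the entropy rate of the causal-state sequence. But that sequence has causal states of its own. We ask what happens when the repair is repeated, keeping at limit stages what all earlier stages share. For a stationary finite-alphabet process the repetition ends at a canonical choice of states. With countably many causal states it ends within $\omega$ rounds. In general it can take any countable ordinal number of rounds, even for Bernoulli processes. Indeed, every nonincreasing countable transfinite sequence of dives that drops in the first round and ends at a positive value occurs. The final dive is not a Borel function of the word probabilities. On the class of eight-letter Bernoulli processes it has no consistent estimator, and a halting oracle does not suffice to compute it.

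## I. Structure, Twice Removed

How much of what a system does is structure, and how much is noise? Any method for separating the two invites a test: run it on its own output. Does it find more noise? If so, how often must it be run before it is finished?

Lloyd and Pagels [1] measured the complexity of a process by its thermodynamic depth, the uncertainty in its macroscopic history. Crutchfield and Shalizi [2] observed that depth grows at the entropy rate of whichever macroscopic states one chooses. They called this rate the dive, and proposed evaluating it on the causal states, the classes of pasts that predict the same future. They proved that no equally predictive choice has a smaller dive.

Their proposal has an unusual feature. An $\epsilon$-machine ordinarily keeps the symbols on its transitions, and reconstruction from the sequence of labeled transitions returns the same states. The dive discards the symbols and treats the bare state sequence as the process. Distinctions that served only to predict the discarded symbols now predict nothing, so the argument for the repair applies again. To our knowledge, nobody has asked where this leads.

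Parts of the question have precedents. Causal states are essentially Knight's prediction process [3,4]. For a finite chain, repeatedly merging states with identical transition laws is a probabilistic form of Williams's amalgamation [5]. Iterated conditional laws are basic to Vershik's theory of filtrations [6], where a Markov kernel admitting no such merger is called identifiable [7]. Rosas *et al.* [8] study the hierarchy of self-contained coarse-grainings of $\epsilon$-machines. We follow one canonical descending chain of such coarse-grainings.

Our results are modeled on those of Beleznay and Foreman [9], who showed that measure-distal towers have arbitrary countable heights and that distality is not a Borel property. Burguet and McGoff [10] likewise realized every countable ordinal as an order of accumulation of entropy. Those ordinals are invariants of a dynamical system. Ours depends on the instrument, and already takes all its values on Bernoulli systems.

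After defining the repeated repair and trying it on examples, we build a family of processes for which every round can be calculated. We then show that countably many causal states need at most $\omega$ rounds, that in general any countable ordinal may be needed, and that no Borel rule finds the final dive.

## II. Processes and Their States

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process over a finite alphabet $\mathcal A$. Write $\mathcal F_t=\sigma(X_s:s\le t)$ for its past and $h_\mu=H[X_1\mid\mathcal F_0]$ for its entropy rate. Logarithms are binary, and $\sigma$-fields are taken modulo null sets. We call $X$ *Bernoulli* if it is a stationary coding of an independent, identically distributed sequence.

A *state process* is a sequence $R_t=r(\ldots,X_{t-1},X_t)$, where $r$ is a measurable map into a standard Borel space. Write $R\preceq R'$ if $R_0$ is almost surely a function of $R'_0$. We identify $R$ and $R'$ when the relation holds both ways. State processes then correspond exactly to sub-$\sigma$-fields of $\mathcal F_0$. The causal states are

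$$S_t=\Pr\big((X_{t+1},X_{t+2},\ldots)\in\cdot\mid\mathcal F_t\big).$$

For any state process define its one-step forecast

$$(\Phi R)_t=\Pr(R_{t+1}\in\cdot\mid\mathcal F_t).$$

The operation $\Phi$ preserves $\preceq$, since the law of a variable determines the law of any function of it. Call $R$ *closed* if $\Phi R\preceq R$. A closed state process is a Markov chain, and its dive is

$$v(R)=H[R_1\mid R_0]=H[R_1\mid\mathcal F_0]. \tag{1}$$

This is the expression used in the optimality proof of Ref. [2]. When $H[R_0]$ is finite it equals the growth rate of the backward-looking depth of Ref. [1]. Otherwise we take Eq. (1) as the definition.

Given $\mathcal F_0$, the variable $R_1$ is a function of $X_1$. So Eq. (1) is an average of ordinary Shannon entropies, and $v(R)\le h_\mu$. Coarsening one closed state process to another cannot increase the dive.

## III. Repeating the Repair

We begin with some elementary facts, of which the first is standard [4].

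**Lemma 1.** *(i) The process $S$ is closed. (ii) If $R$ is closed, then its own causal-state process is $\Phi R$, which is closed. (iii) Intersecting the $\sigma$-fields of a decreasing sequence of closed state processes gives a closed state process.*

*Proof.* (i) The law $S_0$ determines the law of $X_1$, and $S_1$ is obtained by conditioning $S_0$ on $X_1$.

(ii) Let $P$ be the transition kernel of $R$. Given its past, the future of $R$ is the chain started from $P(R_0,\cdot)=(\Phi R)_0$. The law of this future and its initial distribution determine each other. Applying $\Phi$ to $\Phi R\preceq R$ shows that $\Phi R$ is closed.

(iii) If $R$ is the intersection of the $R^n$, then $\Phi R\preceq\Phi R^n\preceq R^n$ for every $n$. ∎

We can therefore define a decreasing *tower*, indexed by the countable ordinals:

$$S^1=S,\qquad S^{\alpha+1}=\Phi S^\alpha,\qquad \sigma(S^\alpha_0)=\bigcap_{1\le\beta<\alpha}\sigma(S^\beta_0)\ \text{ for limit }\alpha .$$

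Put $v_0=h_\mu$ and $v_\alpha=v(S^\alpha)$. Thus $v_0$ is the original dive, $v_1$ is the repaired dive of Ref. [2], and $v_\alpha$ is nonincreasing in $\alpha$.

Each strict step in the tower supplies a unit vector of $L^2(S_0^\alpha)$ orthogonal to $L^2(S_0^{\alpha+1})$. These vectors are mutually orthogonal, so by separability the tower stops. Its *height* is the least $\gamma\ge1$ with $S^{\gamma+1}=S^\gamma$. We write $S^*=S^\gamma$ and call $v_*=v(S^*)$ the *final dive*.

The endpoint can be described without ordinals.

**Proposition 1.** *Among the coarse-grainings $R\preceq S$ that are closed and are their own causal states, $S^*$ is the finest.*

*Proof.* These conditions say that $\Phi R=R$, which $S^*$ satisfies. If such an $R$ obeys $R\preceq S^\alpha$, then $R=\Phi R\preceq S^{\alpha+1}$. The relation also passes to intersections. ∎

## IV. Something Left in the States

The three examples of Ref. [2] all have height one. The first two have a single causal state. In the third, the state is the number $j$ of steps since the last "b", and only state $j$ can move to $j+1$. No two states have the same transition law, so a second round changes nothing.

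Now take fair coin tosses $c_t$ and record them in delay coordinates, $X_t=(c_{t-k},\ldots,c_t)$, with $k\ge1$. The causal state consists of the last $k$ tosses. The repaired dive is one bit per step, exactly as before the repair. Each further round forgets the oldest remaining toss, so

$$v_0=\cdots=v_k=1,\qquad v_{k+1}=0 .$$

No fixed finite number of rounds is immune to so routine a change of instrument. Infinitely many are.

**Proposition 2.** *Let $X$ and $Y$ be finite-alphabet processes such that $Y_t$ is a fixed function of $(X_{t-k},\ldots,X_t)$ and $X_t$ is a fixed function of $(Y_{t-k},\ldots,Y_t)$. Their towers agree from round $\omega$ on.*

*Proof.* The two processes have the same $\mathcal F_t$, and so the same $\Phi$. Let $W^j_t$ consist of $S_t(X)$ and the last $j$ symbols of $X$. Then $S(Y)\preceq W^k$, and $\Phi W^j\preceq W^{j-1}$ for $j\ge1$. Hence $S^{n+k}(Y)\preceq S^n(X)$ for all finite $n\ge1$. Exchange $X$ and $Y$, and intersect over $n$. ∎

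One might expect round $\omega$ to be the last, since each state has only finitely many successors. Here, informally, is why it need not be.

Imagine infinitely many stored random bits, scheduled for erasure at different future times. Round $n$ discards those with fewer than $n$ steps left, so none survives to round $\omega$. Suppose another bit $x$ is about to be erased, but will first be added to all the stored bits if a coin lands heads. At every finite round some stored bits remain, and predicting them requires $x$. So $x$ survives round $\omega$. By then nothing it affects is left, and it goes in round $\omega+1$.

This exploits a known phenomenon: joins of $\sigma$-fields need not commute with decreasing intersections [11]. We now nest the device, make it stationary, and account for all the randomness it uses.

## V. A Machine with Deadlines

### A. The construction

The machine stores elements of $\mathbb Z_q$, with $q\ge2$, in *cells*. Each cell is born, waits a prescribed time, and expires. It has six ingredients.

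**Clock.** Let $K$ be a stationary ergodic binary process with entropy rate $h_K$, whose past $\theta_t=(K_s)_{s\le t}$ has a nonatomic law. Independent tosses give any $h_K\in(0,1]$. A Sturmian coding of an irrational rotation gives $h_K=0$.

**Types.** Each cell has a type. The types form a countable forest in which every node has finitely many ancestors. One root is the *keeper* type, any other roots are *parcel* types, and the remaining nodes are *mask* types. Parcels carry the randomness that is to be lost at prescribed rounds. Masks are the stored symbols of Section IV. The keeper prevents the masks' randomness from being lost at unwanted rounds.

Each type $i$ has a *label* $\lambda_i$, which is $1$, a countable limit ordinal, or $\infty$. The symbol $\infty$ exceeds every ordinal and is unchanged by addition. We require:

- (F1) A leaf has label $1$. Otherwise $\lambda_i=\sup\{\lambda_j+\omega: j\text{ a child of }i\}$.
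- (F2) Every label carried by a child of $i$ is carried by infinitely many children of $i$.

Every label occurs at the root of such a tree. For a limit ordinal $\lambda$, attach to the root infinitely many copies of the tree for each smaller label. For $\infty$, give every node infinitely many children and label all nodes $\infty$.

**Schedule.** A keeper is born at every time, with lifetime $1$. Every other type $i$ has an integer lifetime $k_i\ge0$ and a set $B_i$ of clock pasts. These sets are disjoint and have positive probability. A cell of type $i$ is born at time $s$ when $\theta_s\in B_i$.

A cell born at $s$ with lifetime $k$ is *due* at $s+k$ and is *alive* at the times $s\le t<s+k$. While it is alive, its *grade* is

$$\lambda_i+(s+k-t),$$

its label plus its remaining time. Every grade is a successor ordinal at least $2$, or $\infty$.

Number the mask types $j$ by distinct positive integers $n_j$. Choose their lifetimes so large that

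$$\Pr\big(\theta_s\in B_j\text{ for some }s\text{ with }n_j-k_j\le s\le-2\big)\ge1-2^{-n_j}. \tag{2}$$

Ergodicity makes this possible. Note that it forces $k_j\ge3$.

**Inputs.** Fix laws $\rho$ and $\pi$ on $\mathbb Z_q$, where $\rho$ has full support and $0$ is the unique most probable value of $\pi$. Given the clock, draw independent symbols $c_t$ and $p_t$ for all $t$, as follows.

- $c_t$ is uniform if a mask is born at $t$, and has law $\rho$ otherwise.
- $p_t$ has law $\pi$ if a parcel is born at $t$, and is $0$ otherwise.

**Contents.** A keeper or mask born at $t$ starts with content $c_t$. A parcel born at $t$ starts with $p_t$. The *targets* of type $i$ at time $t$ are the cells whose type is a child of $i$, which were born by time $t-2$, and which are alive at $t$. Contents change in just two ways.

- When a cell of positive lifetime falls due at $t$, $c_t$ times its content is added to every target of its type.
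- When a parcel of lifetime zero is born at $t$, $p_t$ is added to every target of its type.

At most one cell of each type is due at once, so a mask receives at most one addition per step. By induction on the number of ancestors, each content is computed from finitely many inputs through finitely many cells. The contents are therefore well defined for all $t\in\mathbb Z$.

Let $Z_t$ consist of $\theta_t$, the keeper's content, and the contents of the other live cells. List the latter by age, with zeros for vacant ages. Then $Z_t$ can be written as a sequence over a finite set.

**Display.** Fix a continuous injection $z\mapsto\nu_z$ from such sequences to laws on a finite set. Draw $b_t$ from $\nu_{Z_{t-1}}$ with fresh randomness. The observed process is

$$X_t=(K_t,c_t,p_t,b_t).$$

It is a stationary coding of $K$ and an independent, identically distributed sequence of seeds, independent of $K$. So it is ergodic, and it is Bernoulli when the clock consists of independent tosses. Given $\mathcal F_0$, the law of $(K_1,c_1,p_1)$ depends only on $\theta_0$, and $b_1$ is independent of that triple. Consequently

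$$h_\mu=h_K+H[c_0\mid\theta_0]+H(\pi)\sum_{\text{parcel types }i}\Pr(B_i)+\mathbb E\,H(\nu_{Z_0}). \tag{3}$$

### B. Two properties of the masks

**Lemma 2.** *Almost surely, for every time $t$, type $i$ and ordinal $\alpha\ge1$, type $i$ has a target of grade greater than $\alpha$ at time $t$ if and only if $\alpha<\lambda_i$.*

*Proof.* For a leaf both statements are false. By (F1), no target has grade exceeding $\lambda_i$, which gives one direction.

Suppose $\alpha<\lambda_i$. By (F1) there are a child label $\lambda'$ and an integer $m$ with $\alpha<\lambda'+m$. (If $\lambda_i=\infty$, some child has label $\infty$.) By (F2), infinitely many children have label $\lambda'$. By Eq. (2) and the Borel–Cantelli lemma, almost surely all but finitely many mask types $j$ have a cell born by $t-2$ with remaining time at least $n_j$. Choose such a child $j$ with label $\lambda'$ and $n_j\ge m$. ∎

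**Lemma 3.** *Given the clock, the cells alive at time $t$, apart from a mask born at $t$, have independent contents. Each mask's content is uniform.*

*Proof.* Fix the clock and an integer $N$. Modify the machine by overwriting, at time $-N$, all masks born earlier with fresh independent uniform values. The assertion holds for the modified machine at time $-N$.

Suppose it holds at time $t-1\ge-N$. Call a mask *old* if it is alive at $t-1$ and was born by $t-2$. Every mask due at $t$ is old. Condition on $c_{t-1}$, $c_t$ and $p_t$, on the contents of the parcels alive at $t-1$, and on the contents of the masks due at $t$. The other old masks are still independent and uniform, and step $t$ adds a constant to each. At time $t$ they are therefore independent, uniform, and independent of the conditioning variables.

The remaining contents in question are $c_t$ in the keeper, one $p_s$ in each parcel, and the uniform symbol $c_{t-1}$ in a mask born at $t-1$, if there is one. These are distinct inputs, and all are among the conditioning variables. This completes the induction.

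Any finitely many contents are computed through finitely many cells. For large $N$ the modification does not affect them, so the assertion holds for the original machine. ∎

### C. The machine's tower

Let $Z_t^\alpha$ consist of $\theta_t$ and the contents of the cells whose grade at time $t$ exceeds $\alpha$. We say that it *records* these cells. Write $\kappa$ for the keeper's label. The keeper is recorded exactly when $\alpha\le\kappa$.

**Proposition 3.** *For countable $\alpha$ with $1\le\alpha\le\kappa+1$ we have $S^\alpha=Z^\alpha$. If moreover $\alpha\le\kappa$, then*

$$v_\alpha=h_K+H[c_0\mid\theta_0]+H(\pi)\sum_{\substack{\text{parcel types }i\\ \lambda_i+k_i>\alpha}}\Pr(B_i). \tag{4}$$

*Proof.* We use transfinite induction.

*First round.* Every grade exceeds $1$, so $Z^1=Z$. The variable $Z_0$ is $\mathcal F_0$-measurable and determines the conditional law of $X_1$. Also $Z_1$ is a function of $(Z_0,X_1)$. Hence $Z_0$ determines the conditional law of the whole future. Conversely, that law includes the law $\nu_{Z_0}$ of $b_1$, which determines $Z_0$. So $S^1=Z^1$.

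*Successor rounds.* Suppose $S^\alpha=Z^\alpha$ with $\alpha\le\kappa$. The cells recorded by $Z_0^{\alpha+1}$ are of two kinds:

- (a) cells still alive at time $1$, with grade greater than $\alpha$ then;
- (b) cells due at time $1$, with label greater than $\alpha$.

By Lemma 2, kind (b) consists exactly of the cells alive at time $0$ and due at time $1$ that have a target recorded by $Z_1^\alpha$. The targets at time $1$ are determined by $\theta_0$.

Every cell recorded by $Z_1^\alpha$ is newborn or of kind (a). Any addition to it comes from a cell of kind (b) or from $p_1$. Thus $Z_1^\alpha$ is a function of $Z_0^{\alpha+1}$ and $(K_1,c_1,p_1)$. The conditional law of this triple depends only on $\theta_0$, so $\Phi Z^\alpha\preceq Z^{\alpha+1}$.

For the converse, fix the past and consider how $Z_1^\alpha$ depends on the triple. It shows $\theta_0$ and $K_1$, and it shows $c_1$ in the keeper. If a parcel with $\lambda_i+k_i>\alpha$ is born at time $1$, it also depends injectively on $p_1$. For $k_i\ge1$ this is because the parcel is recorded. For $k_i=0$ it is because $p_1$ is added to a recorded target, by Lemma 2. In all other cases it does not depend on $p_1$. Taking entropies proves Eq. (4).

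Now suppose we know only the conditional law of $Z_1^\alpha$. It has finitely many atoms, each of which shows $\theta_0$. Choose the least value of $K_1$ with positive probability. Among the atoms showing this value and a given $c_1$, the unique heaviest is the one produced by $p_1=0$.

For $c_1=0$ that atom involves no additions, so it shows the time-$0$ content of every cell of kind (a). Subtract these contents from those in the corresponding atom for $c_1=1$. The content of each cell of kind (b) then appears at any of its recorded targets. We have recovered $Z_0^{\alpha+1}$, and so $S^{\alpha+1}=Z^{\alpha+1}$.

*Limit rounds.* Let $\alpha\le\kappa$ be a countable limit ordinal, and take $1\le\alpha_n\uparrow\alpha$. No grade is a limit ordinal, so a cell is recorded by $Z_0^\alpha$ exactly when it is recorded by every $Z_0^{\alpha_n}$. All these variables record the keeper. We may therefore ignore a mask born at time $0$, which merely duplicates it.

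List the other contents as $y_1,y_2,\ldots$, keeper first and then by age, with zeros for vacant or ignored places. Their law given the clock depends only on $\theta_0$. By Lemma 3 they are thus independent given $\theta_0$. Consider a product of bounded measurable functions,

$$F=g(\theta_0)\prod_{a=1}^m g_a(y_a).$$

Its expectation given $Z_0^{\alpha_n}$ is obtained by replacing each unrecorded factor with its mean given $\theta_0$. Hence

$$\mathbb E[F\mid Z_0^{\alpha_n}]\longrightarrow\mathbb E[F\mid Z_0^\alpha]\quad\text{almost surely}.$$

By the induction hypothesis and backward martingale convergence, the limit is also $\mathbb E[F\mid S_0^\alpha]$. Such products span a dense subspace of $L^2(Z_0)$, so $S^\alpha=Z^\alpha$. ∎

## VI. Sounding the Pool

We now establish three results in turn: the naive guess about round $\omega$ is right for countable $\epsilon$-machines, it fails in general by an arbitrary countable amount, and the final dive escapes every Borel rule.

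### A. Countable Machines Touch Bottom by Round $\omega$

**Theorem 1.** *Let $X$ be stationary over a finite alphabet. If it has $n<\infty$ causal states, its height is at most $n$. If it has countably many, its height is at most $\omega$ and $v_*=\lim_n v_n$.*

The second case includes every process of finite statistical complexity $H[S_0]$.

*Proof.* Discard states of probability zero, and let $P$ be the transition matrix of $S$. Each $S^\alpha$ is given by an equivalence relation $\sim_\alpha$ on causal states. We have $s\sim_{\alpha+1}s'$ exactly when $P(s,C)=P(s',C)$ for every $\sim_\alpha$-class $C$. In the finite case each strict step reduces the number of classes, which proves the first claim.

In the countable case $\sim_\omega$ is the union of the relations $\sim_n$. Suppose $s\sim_{\omega+1}s'$. The two states have at most $2|\mathcal A|$ successors between them, and on this finite set $\sim_\omega$ agrees with some $\sim_n$. Hence $s\sim_{n+1}s'$, and so $S^{\omega+1}=S^\omega$.

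For the same reason, the entropy of the $\sim_n$-class of the successor of any fixed state eventually equals its value at $\omega$. It is bounded by $\log|\mathcal A|$, so dominated convergence gives $v_n\to v_\omega$. ∎

### B. No Countable Number of Rounds Is Always Enough

Apart from two boundary cases, monotonicity is the only constraint on the dives.

**Theorem 2.** *Let $\gamma\ge1$ be a countable ordinal. Let $f$ be a nonincreasing real function on the ordinals $\alpha\le\gamma$, with $f(0)>f(1)$ and $f(\gamma)>0$. There is a finite-alphabet Bernoulli process of height at most $\gamma$ with*

$$v_\alpha=f(\alpha)\qquad\text{for every }\alpha\le\gamma .$$

*In particular, every countable ordinal $\gamma\ge1$ is the height of a finite-alphabet Bernoulli process.*

*Proof.* For $2\le\xi\le\gamma$ define the drop

$$\Delta_\xi=\inf_{\beta<\xi}f(\beta)-f(\xi)\ge0 .$$

Transfinite induction on $\beta$ gives $f(\alpha)-f(\beta)=\sum_{\alpha<\xi\le\beta}\Delta_\xi$ for $1\le\alpha\le\beta\le\gamma$. In particular,

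$$f(\alpha)=f(\gamma)+\sum_{\alpha<\xi\le\gamma}\Delta_\xi . \tag{5}$$

Choose $q\ge3$ with $\log q>2f(0)$. Let $\pi$ be the mixture of the uniform law and the point mass at $0$ that has entropy $2f(0)$. Use independent tosses with $0<h_K<f(\gamma)$ as the clock. Give the keeper the tree whose labels are all $\infty$.

Each $\xi\ge2$ is uniquely $\lambda+k$, where $\lambda$ is $1$ or a limit ordinal and $k\ge0$ is finite. Whenever $\Delta_\xi>0$, create a parcel type with label $\lambda$, lifetime $k$ and birth probability $\Delta_\xi/H(\pi)$. Attach the tree for $\lambda$ below it. These probabilities total less than $1/2$.

Give the mask types positive birth probabilities whose total $\delta<1/2$ satisfies $h_K+\delta\log q<f(\gamma)$. Disjoint birth sets with all these probabilities exist because $\theta_0$ is nonatomic. Then choose the mask lifetimes by Eq. (2), and choose a law $\rho$ of full support with

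$$h_K+\delta\log q+(1-\delta)H(\rho)=f(\gamma).$$

This is possible because the required $H(\rho)$ is positive and less than $2f(\gamma)<\log q$. The left side is $h_K+H[c_0\mid\theta_0]$. So Eqs. (4) and (5) give $v_\alpha=f(\alpha)$ for $1\le\alpha\le\gamma$.

It remains to fix the display. The laws on $\mathbb Z_q$ with entropy $f(0)-f(1)$ form a compact set. It separates a simplex of dimension at least two, so it is uncountable and contains a Cantor set. Choose $z\mapsto\nu_z$ with values there. Equation (3) now gives $v_0=f(0)$.

Every cell in the keeper's tree has grade $\infty$, and every other cell has grade at most $\gamma$. Hence $Z^{\gamma+1}=Z^\gamma$, and the height is at most $\gamma$.

If $f$ is strictly decreasing, the tower cannot stop earlier. Such an $f$ exists: assign summable positive weights $w_\xi$ to the ordinals $\xi\le\gamma$, and put $f(\alpha)=\sum_{\alpha\le\xi\le\gamma}w_\xi$. ∎

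Thus the dive can jump at a limit round. It can also stay constant through any countable number of rounds and then fall.

These processes need no exotic underlying dynamics. By the theorems of Sinai and Ornstein [12], an invertible ergodic system has as a factor every Bernoulli process whose entropy rate is at most the system's entropy. Scaling $f$ down therefore gives the following.

**Corollary 1.** *Every invertible ergodic measure-preserving system of positive entropy on a standard probability space has, for each countable $\gamma\ge1$, a finite measurable partition whose observed process has height $\gamma$.*

The baker's map is an example. We claim no regularity for the partition beyond measurability.

### C. Nothing Borel Finds the Bottom

Here a *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking prefixes. It is *well-founded* if it has no infinite branch. Trees carry the product topology, and processes the topology of convergence of word probabilities. We use two classical facts.

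- The set of well-founded trees is not Borel [13, Theorem 27.1].
- The set of programs that decide membership in a well-founded tree is $\Pi^1_1$-complete, and hence not arithmetical [14, Chapter 16].

**Theorem 3.** *For each $e\in[0,1]$ there is a continuous map $T\mapsto\mu_T$ from trees to ergodic processes on eight letters such that*

$$v_*(\mu_T)=\begin{cases}e&\text{if }T\text{ is well-founded},\\ e+1&\text{otherwise}.\end{cases}$$

*For $e>0$ the processes are Bernoulli. For $e=1$ their word probabilities are computable from $T$.*

*Proof.* Take a clock with $h_K=e$, using independent tosses if $e>0$. Let $q=2$, let $\rho$ be uniform, and use no parcels.

The types are the finite words over $\mathbb N\times\mathbb N$ whose sequence of first coordinates lies in $T$. The empty word is the keeper, and the children of a type are its one-letter extensions. Label a type $\infty$ if an infinite branch passes through it. Label the other types by recursion using (F1). The free second coordinate ensures (F2).

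Choose birth sets and lifetimes once, for all words over $\mathbb N\times\mathbb N$, and use those that belong to the forest of $T$. Write the machine's state as a binary sequence $z$, and let $\nu_z$ be a coin with bias $\sum_{j\ge1}z_j3^{-j}$. The symbol $(K_t,c_t,b_t)$ has eight values.

If $T$ has an infinite branch, then $\kappa=\infty$, and Eq. (4) gives $v_\alpha=e+1$ for every $\alpha\ge1$. If $T$ is well-founded, then $\kappa$ is countable and no grade exceeds $\kappa+1$. Proposition 3 gives $S^{\kappa+1}=\theta$. The conditional law of $\theta_1$ is determined by $\theta_0$ and shows $\theta_0$, so $\Phi\theta=\theta$. Hence $v_*=e$.

For continuity, note that the law of $(K,c)$ does not depend on $T$, and that a cell is influenced only by cells of ancestral types. The state for $T$ is therefore the state for the full forest with the entries of absent types set to zero. Given $(K,c)$, each entry depends on at most one membership question about $T$. The probability of a word of length $n$ is

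$$\mathbb E\Big[\mathbf 1\{K\text{ and }c\text{ match the word}\}\prod_{t=1}^n\nu_{Z_{t-1}}(\text{the word's }b_t)\Big]. \tag{6}$$

By dominated convergence, this is continuous in $T$.

For $e=1$, number the types computably, and let $B_j$ be the set of pasts ending in $1\,0^{n_j}1$. Lifetimes satisfying Eq. (2) can be found by search, since its left side is a computable rational. Each entry of $Z_t$ is then obtained from $T$ and the fair bits $(K,c)$ by a computation that halts almost surely. So is any prescribed approximation to the integrand in Eq. (6), which lies in $[0,1]$. Run that computation on longer and longer finite assignments of the bits, until those on which it halts have probability near one. This computes Eq. (6) to any accuracy. ∎

**Corollary 2.** *Consider processes on eight letters.*

1. *No Borel function of the word probabilities is within less than half a bit of $v_*$ on every Bernoulli process.*
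2. *The ergodic processes with $v_*=0$ do not form a Borel set.*
3. *No sequence of estimators $\hat v_n(X_1,\ldots,X_n)$ converges in probability to $v_*$ for every Bernoulli process.*
4. *No algorithm, even with a halting oracle, takes an arbitrary program for the word probabilities of a Bernoulli process and returns $v_*$ with error less than half a bit.*

*Proof.* For the second statement take $e=0$. The preimage of the set in question is the set of well-founded trees. For the others take $e=1$.

A function $F$ as in the first statement would make the well-founded trees the Borel set $\{T:F(\mu_T)<3/2\}$.

Estimators as in the third would make them the set of $T$ with $\mu_T(\hat v_n<3/2)\to1$. This is Borel, because each of these probabilities is continuous in $T$.

An algorithm as in the fourth would characterize the programs for well-founded trees by two conditions: the program decides a tree $T$, and the algorithm answers less than $3/2$ on the resulting program for $\mu_T$. Both conditions are arithmetical. ∎

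## VII. Conclusion

Replacing observations by causal states is the first step of a longer procedure. Carried to its end, that procedure gives a canonical set of states, stable under the repair and insensitive to delay coordinates. For a finite $\epsilon$-machine it is a finite calculation, and for a countable one it is an ordinary limit. For Bernoulli processes in general, it can last for any countable ordinal number of rounds.

Part of the appeal of thermodynamic depth was the hope of avoiding the uncomputability of Kolmogorov–Chaitin complexity. A halting oracle computes that complexity. It does not compute the final dive.

Two questions remain open. Theorem 2 does not classify the sequences of dives with $v_0=v_1$ or $v_*=0$, although Section IV shows that both cases occur. And a finite hidden Markov model can have uncountably many causal states, so Theorem 1 does not cover all such models. We do not know whether one of them can have height greater than $\omega$.
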